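# NONMONOTONE DIFFERENTIAL INVERSE MIXED VARIATIONAL INEQUALITIES: EXISTENCE UNDER COERCIVITY AND CONVEXITY OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies differential inverse mixed variational inequalities in finite dimensional spaces with a continuous, possibly nonmonotone, mapping. We assume linear growth of the data and a degree condition, which follows from coercivity. We prove that there is a trajectory whose control lies, at almost every time, in the convex hull of a *single connected component* of the solution set of the static inequality. Hence a Carathéodory weak solution exists whenever these components are convex. For coercive problems, no further assumption is needed if the state or the control is scalar, and this fails in all other dimensions. When the static inequality is uniquely solvable for a dense set of parameters, we characterize solvability for all data. We also prove subsequential convergence of suitably chosen Euler iterates.

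**Key words:** *differential inverse mixed variational inequality, nonmonotone mapping, topological degree, Carathéodory weak solution, Euler method*

**Mathematics Subject Classification:** *49J40, 34A60, 47H11*

## 1 Introduction

Differential variational inequalities couple an ordinary differential equation with a variational inequality. Their systematic study began with Pang and Stewart [18] and was extended to mixed inequalities in [13]. Inverse variational inequalities [7] and their mixed versions [12] arise in the regulation of markets and networks. The corresponding dynamic problems were introduced in [10] and by Li, Wang, Li and Huang [11].

Let $K\subset\mathbb R^n$ be closed and convex, let $\varphi:\mathbb R^n\to(-\infty,+\infty]$ be convex, lower semicontinuous and finite somewhere on $K$, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. For $q\in\mathbb R^n$, denote by $S(q)=S(K,q+F,\varphi)$ the set of all $u$ for which $y=q+F(u)$ satisfies
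$$y\in K,\qquad \langle y'-y,u\rangle+\varphi(y')-\varphi(y)\ge0\quad\forall y'\in K .$$
With $\Omega=[0,T]\times\mathbb R^m$, $a:\Omega\to\mathbb R^m$, $b:\Omega\to\mathbb R^{m\times n}$ and $G:\Omega\to\mathbb R^n$, the differential inverse mixed variational inequality (DIMVI) is
$$\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\qquad u(t)\in S(G(t,x(t))),\qquad x(0)=x^0. \tag{1.1}$$
A (Carathéodory) weak solution consists of an absolutely continuous $x$ with $x(0)=x^0$ and an integrable $u$ satisfying the first two relations almost everywhere on $[0,T]$.

The existence theorem [11, Theorem 3.14] and the convergence theorem [11, Theorem 4.4] assume that $F$ is monotone plus. As in [10, 13, 18], monotonicity makes $S(q)$ convex, so that the theory of upper semicontinuous convex-valued inclusions applies. The recent treatment of nonuniquely solvable feedback equations by Guiver and Logemann [6] also assumes convexity of the whole set of feedback values.

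A second approach comes from implicit differential equations. Ricceri [19] treated scalar equations whose level sets have empty interior, and Bielawski and Górniewicz [1] treated zero-dimensional solution sets. Both use a lower semicontinuous set-valued selection. The mixed theorems of Olech [16] and Łojasiewicz [14] still need lower semicontinuity wherever the values are not convex. For nonmonotone $F$, however, $S$ can fail to be convex-valued and fail to be lower semicontinuous at the same point.

We show that convexity is needed only *within each connected component* of $S(q)$. Under the growth and degree conditions (A) and (B) of Section 2, we obtain the following results.

- The problem obtained by convexifying each component separately is always solvable (Theorem 3.3).
- DIMVI (1.1) itself is solvable if $\operatorname{rank}b\le1$, or if the static problem splits into scalar blocks and monotone blocks. Under coercivity, it is also solvable after a generic bounded perturbation of $F$ (Theorem 3.6).
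- If (B) holds for all parameters and $S$ is single-valued on a dense set, our convexity condition is necessary as well as sufficient for solvability for all data (Theorem 3.9).
- Suitably chosen Euler iterates converge along subsequences, and their limits solve (1.1) when the components are convex (Theorems 4.1 and 4.3).

To our knowledge, Theorem 3.3 is new. Its proof combines two classical ideas. One is the localization of the degree near a component, from the theory of essential fixed point sets [9, 17]. The other is Bressan's device [2] of allowing a selection to jump only across surfaces transversal to all trajectories.

### 1.1 An example of DIMVI

Consider a variant of the price control model in [11]. A regulator keeps the quantities $G_j(t,x)+F_j(u_j)$ in compact intervals $K_j$ by means of subsidies $u_j$. A subsidy may be positive only at the lower capacity and negative only at the upper one. If the shipments obey $\dot x=a+bu$, we obtain (1.1) with $K=\prod K_j$ and $\varphi=0$.

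A response curve $F_j$ may bend backwards and may have flat pieces. Theorem 3.6(d) gives a weak solution for all continuous $F_j$ with $\liminf_{|s|\to\infty}F_j(s)/s>0$ and all $a,b,G$ satisfying (A).

## 2 Preliminaries

We write $z=(t,x)$, $B_r$ for the open ball of radius $r$ about the origin, and $\operatorname{co}$ for the convex hull. A continuum is a nonempty compact connected set. We refer to [20] for convex analysis and to [3] for the Brouwer degree.

Let $\Phi$ be the sum of $\varphi$ and the indicator function of $K$. Let $J$ be its proximal map, and put $\Psi(u)=\Phi^*(-u)$. Then
$$u\in S(q)\iff -u\in\partial\Phi(q+F(u))\iff -q\in F(u)+\partial\Psi(u). \tag{2.1}$$
Thus $S(q)$ is the zero set of the continuous residual
$$\mathcal R(q,u)=q+F(u)-J(q+F(u)-u).$$
In particular, $S$ has closed graph.

**Definition 2.1.** Let $D\subset\mathbb R^n$ be dense. We denote by $S_D(q)\subset S(q)$ the set of limits of sequences $u_k\in S(q_k)$ with $q_k\in D$ and $q_k\to q$. We put
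$$\widehat S_D(q)=\bigcup\{\operatorname{co}(C\cap S_D(q)):\ C\text{ is a connected component of }S(q)\}.$$
For $D=\mathbb R^n$ we write $\widehat S(q)$. This is the union of the convex hulls of the components, and it contains every $\widehat S_D(q)$.

The set $D$ allows exceptional parameters to be ignored, as in Filippov's regularization [5].

**Definition 2.2.** A bounded open set $O\subset\mathbb R^n$ is *essential for $q$* if $\partial O\cap S(q)=\emptyset$ and $\deg(\mathcal R(q,\cdot),O,0)\ne0$.

Such a set meets $S(q)$. By homotopy invariance, it is essential for all $q'$ near $q$.

**Lemma 2.3** ([18]; see [11, Lemmas 2.6 and 2.7]). *Let $a,b$ be bounded and continuous, and let $U:\Omega\rightrightarrows\mathbb R^n$ have closed graph and bounded range.*

(i) *If $U$ has nonempty convex values, then $\dot x\in a(t,x)+b(t,x)U(t,x)$, $x(0)=x^0$, has an absolutely continuous solution on $[0,T]$.*

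(ii) *With or without convexity, every solution of this inclusion satisfies $\dot x=a+bu$ a.e. for some measurable $u$ with $u(t)\in U(t,x(t))$ a.e.*

**Lemma 2.4** ([15, Chapters IV and V]). *The following hold in $\mathbb R^n$.*

(i) *Every neighborhood of a component $C$ of a compact set $Z$ contains a relatively open and closed subset of $Z$ containing $C$.*

(ii) *A uniformly bounded sequence of continua has a subsequence converging to a continuum in the Hausdorff metric.*

(iii) *Each point of a nondegenerate continuum lies in nondegenerate subcontinua of arbitrarily small diameter.*

**Lemma 2.5.** *Let $O$ be essential for $q$, and let $\varepsilon>0$. Then there are a set $O'\subset O$ essential for $q$ and a component $C$ of $S(q)$ such that $\overline{O'}\subset C+B_\varepsilon$.*

*Proof.* The set $Z=S(q)\cap O$ is compact and relatively open in $S(q)$. Hence its components are components of $S(q)$. By Lemma 2.4(i) and compactness, $Z$ is covered by finitely many relatively open and closed sets, each contained in $C+B_{\varepsilon/2}$ for some component $C$. Taking successive differences, we may assume that these sets $Z_1,\dots,Z_l$ are disjoint.

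For small $\delta\in(0,\varepsilon/2)$, the sets $Z_j+B_\delta$ have disjoint closures contained in $O$, and their boundaries miss $S(q)$. Their degrees add up to the degree on $O$, so one of them is essential. □

Unless stated otherwise, we assume the following for some $\rho>0$.

**(A)** The maps $a,b,G$ are continuous, $\|a(t,x)\|+\|G(t,x)\|\le\rho(1+\|x\|)$ and $\|b(t,x)\|\le\rho$.

**(B)** For all $q\in G(\Omega)$,
$$\|u\|\le\rho(1+\|q\|)\quad\forall u\in S(q), \tag{2.2}$$
and the open balls containing $S(q)$ are essential for $q$.

Lemma 3.4 gives sufficient conditions for (B).

**Reduction to bounded data.** By (A) and (2.2), there is $c>0$ such that
$$\|a(t,x)\|\le c(1+\|x\|),\qquad \|b(z')u\|\le c(1+\|x\|) \tag{2.3}$$
for all $(t,x),z'\in\Omega$ and $u\in\widehat S(G(t,x))$. Put $L=e^{4cT}(1+\|x^0\|)$. Compose $a,b,G$ with the metric projection of $\mathbb R^{1+m}$ onto $[0,T]\times\overline B_L$. This preserves (2.3).

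For both the old and the new data, Gronwall's inequality shows that trajectories from $x^0$ with controls in $\widehat S(G(t,x))$ satisfy $\|x\|\le L-1$. These trajectories are therefore the same, and we work with the new data. Fix $r>0$ and $\Lambda\ge1$ such that
$$S(G(z))\subset B_r\quad\forall z\in\mathbb R^{1+m},\qquad \Lambda>\sup\|a\|+r\sup\|b\|. \tag{2.4}$$

**Definition 2.6.** Let $\xi(t,x)=(t,\,x_1+2\Lambda t,\dots,x_m+2\Lambda t)$. A *cell* is the preimage under $\xi$ of a closed dyadic cube of side at most $1$. Let $\Sigma$ be the set where some coordinate of $\xi$ is a dyadic rational.

The set $\Sigma$ contains all cell boundaries. If $x(\cdot)$ is $\Lambda$-Lipschitz, each coordinate of $\xi(t,x(t))$ increases at rate at least $1$. Consequently,
$$(t,x(t))\in\Sigma\ \text{ for at most countably many }t. \tag{2.5}$$

## 3 Existence of Solutions for DIMVI (1.1)

**Lemma 3.1.** *There are tilings $\mathcal Q_0,\mathcal Q_1,\dots$ of $\mathbb R^{1+m}$ by cells, each locally finite and obtained by properly subdividing every cell of the preceding one, and open sets $O_Q\subset B_r$, $Q\in\bigcup_k\mathcal Q_k$, such that:*

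(i) *$O_Q$ is essential for $G(z)$ for every $z\in Q$;*

(ii) *$O_{Q'}\subset O_Q$ whenever $Q'\subset Q$;*

(iii) *for $Q\in\mathcal Q_k$ with $k\ge1$, there are a point $z_Q$ and a component $C_Q$ of $S(G(z_Q))$ with*
$$Q\subset z_Q+B_{1/k},\qquad \overline{O_Q}\subset C_Q+B_{1/k}.$$

*Proof.* Let $\mathcal Q_0$ consist of the cells of side $1$, with $O_Q=B_r$. Suppose that $\mathcal Q_{k-1}$ has been constructed, and let $Q\in\mathcal Q_{k-1}$.

For each $z\in Q$, Lemma 2.5 gives a set $O^z\subset O_Q$ essential for $G(z)$ and a component $C^z$ of $S(G(z))$ with $\overline{O^z}\subset C^z+B_{1/k}$. The set $O^z$ remains essential for $G(z')$ for all $z'$ in an open ball about $z$ of radius at most $1/k$.

These balls cover the compact set $Q$. By the Lebesgue number lemma, $Q$ can be divided into finitely many smaller cells, each contained in one of the balls. Assign to each new cell the triple $(z,O^z,C^z)$ of such a ball. Doing this for every $Q$ defines $\mathcal Q_k$. □

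Fix such a system of cells, and define
$$Y_k(z)=\bigcup\{\overline{O_Q}: z\in Q\in\mathcal Q_k\},\qquad Y(z)=\bigcap_{k\ge0}Y_k(z).$$

**Lemma 3.2.** *The map $Y$ has closed graph and values in $\overline B_r$. Moreover:*

(i) *$Y(z)\cap S_D(G(z))\neq\emptyset$ for every $z$ and every dense set $D$;*

(ii) *if $z\notin\Sigma$, then $Y(z)$ is contained in one component of $S(G(z))$.*

*Proof.* The sets $Y_k(z)$ are compact and decrease with $k$. By local finiteness, $Y_k(z')\subset Y_k(z)$ for $z'$ near $z$. Hence each $Y_k$ has closed graph, and so does $Y$.

(i) Let $z\in Q\in\mathcal Q_k$. The set $O_Q$ meets $S(q')$ for all $q'$ near $G(z)$. Letting $q'\to G(z)$ within $D$, we find a point of $\overline{O_Q}\cap S_D(G(z))$. Thus the decreasing compact sets $Y_k(z)\cap S_D(G(z))$ are nonempty, and so is their intersection.

(ii) For each $k$, exactly one cell $Q_k\in\mathcal Q_k$ contains $z$. Therefore $Y(z)\subset C_{Q_k}+B_{1/k}$ for all $k\ge1$. By Lemma 2.4(ii), a subsequence of $C_{Q_k}$ converges to a continuum $C$, and then $Y(z)\subset C$. Since $z_{Q_k}\to z$ and $S\circ G$ has closed graph, $C\subset S(G(z))$. Being connected, $C$ lies in one component. □

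We can now prove the main result.

**Theorem 3.3.** *Let $F$ be continuous, let (A) and (B) hold, and let $D\subset\mathbb R^n$ be dense. Then there are a Lipschitz function $x$ with $x(0)=x^0$ and a bounded measurable function $u$ such that, a.e. on $[0,T]$,*
$$\dot x(t)=a(t,x(t))+b(t,x(t))u(t),\qquad u(t)\in\widehat S_D(G(t,x(t))). \tag{3.1}$$
*If, in addition,*
$$b(z)\widehat S_D(G(z))\subset b(z)S(G(z))\quad\forall z\in\Omega, \tag{3.2}$$
*then DIMVI (1.1) has a weak solution with Lipschitz state and bounded control.*

*Proof.* Put $V(z)=\operatorname{co}\big(Y(z)\cap S_D(G(z))\big)$. By Lemma 3.2(i), $V$ has nonempty convex values in $\overline B_r$. The maps $Y$ and $S_D\circ G$ have closed graphs, so $V$ has closed graph by Carathéodory's theorem on convex hulls.

Lemma 2.3 gives a pair $(x,u)$ with $x(0)=x^0$, $\dot x=a+bu$ and $u(t)\in V(t,x(t))$ a.e. By (2.4), $x$ is $\Lambda$-Lipschitz. By (2.5), $(t,x(t))\notin\Sigma$ for almost all $t$. At such times, Lemma 3.2(ii) gives $V(t,x(t))\subset\widehat S_D(G(t,x(t)))$. This proves (3.1).

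Under (3.2), the same function $x$ satisfies $\dot x\in a+bS(G(t,x))$ a.e. Lemma 2.3(ii), with $U=S\circ G$, supplies a control solving (1.1). □

We next verify (B) by the usual homotopy arguments for variational inequalities (cf. [4]). For a point $u^0$ with $\Psi(u^0)<\infty$, put
$$E(u)=\langle F(u),u-u^0\rangle+\Psi(u).$$

**Lemma 3.4.** *Each of the following conditions implies (B), for a suitable $\rho$:*

(H1) *$\liminf_{\|u\|\to\infty}E(u)/\|u\|^2>0$ for some such $u^0$;*

(H2) *$G(\Omega)$ is bounded, and $E(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$ for some such $u^0$;*

(H3) *$F$ is monotone, and $S(q)$ is nonempty and satisfies (2.2) for all $q\in G(\Omega)$.*

*Proof.* Let $u\in S(q)$ and $y=q+F(u)$. By (2.1), $-y\in\partial\Psi(u)$, so $\Psi(u)+\langle y,u-u^0\rangle\le\Psi(u^0)$. Hence
$$E(u)\le\Psi(u^0)+\|q\|\,\|u-u^0\|. \tag{3.3}$$
Under (H1) or (H2), this yields (2.2).

Now replace $F$ by $(1-\lambda)F+\lambda I$, $\lambda\in[0,1]$. Then (3.3) holds with $E$ replaced by a convex combination of $E$ and $E_1(u)=\langle u,u-u^0\rangle+\Psi(u)$. Since $\Psi$ has an affine minorant, $E_1$ is superlinear, as is $E$. So for fixed $q$ the solutions are bounded uniformly in $\lambda$. At $\lambda=1$ the residual is $u+q-J(q)$. Thus the degree on large balls is $1$.

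Under (H3), take $\bar u\in S(q)$ and use the mappings $(1-\lambda)F(u)+\lambda(F(\bar u)+u-\bar u)$. For $\lambda>0$ they are strongly monotone, so $\bar u$ is the only solution by (2.1). At $\lambda=1$ the residual is $u-\bar u$. The degree is again $1$. □

The next lemma is an analogue of Hurewicz's theorem [8] on generic maps with zero-dimensional fibers. Let $C_b$ be the Banach space of bounded continuous maps from $\mathbb R^n$ to $\mathbb R^n$.

**Lemma 3.5.** *For any $K,\varphi,F$, there is a dense $G_\delta$ set $\mathcal G\subset C_b$ such that $S(K,q+F+p,\varphi)$ contains no nondegenerate continuum for any $p\in\mathcal G$ and $q\in\mathbb R^n$.*

*Proof.* Let $\mathcal N_k$ be the set of $p$ such that, for some $q\in\overline B_k$, the set $S(K,q+F+p,\varphi)\cap\overline B_k$ contains a continuum of diameter at least $1/k$. It is closed, by Lemma 2.4(ii) and continuity of the residual. By Baire's theorem, it suffices to show that $\mathcal N_k$ has empty interior.

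Let $p\in C_b$ and $\eta>0$. Choose a continuous $\sigma:\mathbb R\to\mathbb R$ that is locally constant on a dense open set and satisfies $|\sigma(s)-s|\le\eta$. A rescaled Cantor staircase will do. Apply $\sigma$ to vectors coordinatewise, and define $\tilde p$ on $\overline B_k$ by
$$(F+\tilde p)(u)=(F+p)(\sigma(u))+\eta u.$$
Extend $\tilde p-p$ to $\mathbb R^n$ by composing it with the projection onto $\overline B_k$. Then $\tilde p\to p$ in $C_b$ as $\eta\to0$.

Suppose that $S(K,q+F+\tilde p,\varphi)\cap\overline B_k$ contains a nondegenerate continuum. Either $u_1$ is constant on it, or $u_1$ takes a value near which $\sigma$ is constant. In both cases, by Lemma 2.4(iii), $\sigma(u_1)$ is constant on a nondegenerate subcontinuum. Repeating this for the other coordinates, we obtain solutions $u\ne u'$ with $\sigma(u)=\sigma(u')$. Monotonicity of $\partial\Psi$ in (2.1) then gives
$$0\ge\langle(F+\tilde p)(u)-(F+\tilde p)(u'),u-u'\rangle=\eta\|u-u'\|^2,$$
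a contradiction. Hence $\tilde p\notin\mathcal N_k$. □

**Theorem 3.6.** *Let $F$ be continuous and let (A) hold. Assume (B), or any one of (H1)–(H3). Then DIMVI (1.1) has a weak solution in each of the following cases:*

(a) *every component of $S(q)$ is convex, for all $q\in G(\Omega)$;*

(b) *$\operatorname{rank}b(z)\le1$ for all $z\in\Omega$, in particular if $m=1$ or $n=1$;*

(c) *$F$ is monotone;*

(d) *with respect to a splitting of the coordinates into blocks, $K=\prod K_j$, $\varphi(y)=\sum\varphi_j(y_j)$ and $F(u)=(F_j(u_j))_j$, where each block is one-dimensional or has monotone $F_j$.*

*Moreover, under (A) and either (H1) or (H2), the problem with $F+p$ in place of $F$ has a weak solution for every $p\in\mathcal G$. The set $\mathcal G$ does not depend on $a,b,G,x^0$.*

*Proof.* We check (3.2) with $D=\mathbb R^n$. In case (a), $\widehat S=S$ on $G(\Omega)$. In case (b), the image $b(z)C$ of a component is a connected subset of a line. It is therefore convex, and $b(z)\operatorname{co}C=b(z)C$.

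In case (c), $F+\partial\Psi$ is maximal monotone, so $S(q)$ is convex by (2.1). In case (d), $S(q)$ is the product of the solution sets of the blocks. Its components are products of intervals and convex sets, so (a) applies.

Finally, a bounded perturbation of $F$ changes $E$ by $O(1+\|u\|)$ and so preserves (H1) and (H2). For $p\in\mathcal G$, the components of the compact solution sets are points, and (a) applies again. □

**Remark 3.7.** Theorem 3.6(c) contains cases (b)–(e) of [11, Theorem 3.14]. In the notation of that paper, take $u^0=-y^0$. Since $\Psi(u)\ge-\langle F^0,u\rangle-\varphi(F^0)$, its condition (3.12) implies (H1), and its condition (3.14) with bounded $G$ implies (H2). The hypotheses on approximate solution sets and on invertibility are not needed.

Case (a) of that theorem needs an additional growth bound such as (2.2), and then it falls under (H3). Indeed, take $m=n=1$, $K=\mathbb R$, $F=0$, $\varphi(y)=y^4/4$, $G=x$, $a=0$, $b=-1$ and $x^0=T=1$. The approximate solution sets shrink to $S(q)=\{-q^3\}$, but the solution of $\dot x=x^3$ blows up at $t=1/2$.

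**Remark 3.8.** Let $n=1$, $K=\{0\}$, $\varphi=0$ and $F(\pm\infty)=\pm\infty$. An upper semicontinuous selection of $S$ on $\mathbb R$ with nonempty compact convex values has connected graph. That graph must be the whole curve $\{(-F(u),u)\}$, which forces $F$ to be monotone. On the other hand, a monotone $F$ with one flat piece admits no lower semicontinuous selection.

Theorem 3.6(b) needs neither kind of selection. For example, it solves the Cauchy problem for $F(y^{(k)})=g(t,y,\dots,y^{(k-1)})$ for every continuous $F$ with these limits and every bounded continuous $g$. No assumption on the level sets of $F$ is required.

We now show that the convexity requirement cannot be dropped. Let $D_0$ be the set of all $q$ for which $S(q)$ is a singleton.

**Theorem 3.9.** *Suppose that the requirements in (B) hold for all $q\in\mathbb R^n$, as they do under (H1), and that $D_0$ is dense. Then the following are equivalent:*

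(i) *there is a dense set $D$ with $\widehat S_D(q)\subset S(q)$ for all $q$;*

(ii) *DIMVI (1.1) has a weak solution for all $m,T,x^0$ and all $a,b,G$ satisfying (A);*

(iii) *DIMVI (1.1) has a weak solution on some interval $[0,T']$, $T'>0$, whenever $m=n$, $x^0=0$, $a$ is constant, $b=I$, and $G$ is $C^\infty$ and bounded together with each of its derivatives;*

(iv) *$\operatorname{co}S_{D_0}(q)\subset S(q)$ for all $q$.*

*Proof.* Theorem 3.3 gives (i)⇒(ii). The implications (ii)⇒(iii) and (iv)⇒(i) are immediate. To prove (iii)⇒(iv), suppose that
$$\bar u\in\operatorname{co}S_{D_0}(\bar q)\setminus S(\bar q).$$
Take $a=-\bar u$ and $b=I$. Choose $\Lambda\ge1$ with $\|u-\bar u\|\le\Lambda$ whenever $u\in S(q)$ and $\|q-\bar q\|\le1$. We use the cells of Definition 2.6 for this $\Lambda$.

*Construction of $G$.* For a cell $Q$, let $d(Q)=\min\{\|x\|:(t,x)\in Q\}$. Let $Q_1,Q_2,\dots$ be the maximal cells satisfying $\operatorname{diam}Q\le d(Q)^2$, and put $d_\nu=d(Q_\nu)>0$. These cells have disjoint interiors, and their union is $\{x\ne0\}$.

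Pick $(t_\nu,x_\nu)\in Q_\nu$. Since $\bar u\in\operatorname{co}S_{D_0}(\bar q)$, there is $v_\nu\in S_{D_0}(\bar q)$ with
$$\langle x_\nu,v_\nu-\bar u\rangle\le0 .$$
Choose a smooth function $\chi_\nu$ with values in $[0,1]$ and support in $\operatorname{int}Q_\nu$, such that $\chi_\nu(z)=1$ whenever $z\in Q_\nu$ and $\operatorname{dist}(\xi(z),\xi(\partial Q_\nu))\ge2^{-\nu}d_\nu$. By the definition of $S_{D_0}$, there is $q_\nu$ with
$$S(q_\nu)=\{u_\nu\},\qquad\|u_\nu-v_\nu\|\le d_\nu,\qquad\|q_\nu-\bar q\|(1+\|\chi_\nu\|_{C^\nu})\le2^{-\nu}.$$
Set $G=\bar q+\sum_\nu\chi_\nu\,(q_\nu-\bar q)$. The series converges in every $C^k$ norm. Moreover, $\|G-\bar q\|\le1$ and $G(t,0)=\bar q$.

*Nonexistence.* Let $(x,u)$ be a weak solution on $[0,T']$. Then $x$ is $\Lambda$-Lipschitz. At almost every time with $\chi_\nu(t,x(t))=1$ we have $u=u_\nu$, and hence
$$\langle x,\dot x\rangle\le\langle x,u_\nu-v_\nu\rangle+\langle x-x_\nu,v_\nu-\bar u\rangle\le\|x\|d_\nu+\Lambda d_\nu^2\le(1+\Lambda)\|x\|^2 .$$
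Each coordinate of $\xi(t,x(t))$ increases at rate at least $1$. So the total time spent in $Q_\nu\cap\{\chi_\nu\neq1\}$ is at most $2(n+1)2^{-\nu}d_\nu$. During that time, $\frac{d}{dt}\log\|x\|\le\Lambda/d_\nu$.

Summing over $\nu$, we see that on any interval where $x\neq0$, the function $\log\|x\|$ increases by at most $(1+\Lambda)T'+2(n+1)\Lambda$. Since $x(0)=0$, this forces $x\equiv0$. Then $\bar u=u(t)\in S(\bar q)$ a.e., a contradiction. □

The density assumption holds, for example, when $F$ is locally Lipschitz and all $S(q)$ are nonempty and connected. Indeed, $S(q)$ is the image under $J-I$ of the fiber over $q$ of the locally Lipschitz map $w\mapsto J(w)-F(J(w)-w)$. By the area formula, almost every such fiber is at most countable.

**Corollary 3.10.** *Fix $m$ and $n$. Conditions (A) and (H1) guarantee a weak solution of DIMVI (1.1) for all $K$, $\varphi$ and continuous $F$ if and only if $\min\{m,n\}=1$.*

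*Proof.* Sufficiency is Theorem 3.6(b). For $m=n=2$, let $K=\{0\}$, $\varphi=0$ and
$$F(u)=\big(u_1-\pi(u_1),\ u_2-|\pi(u_1)|\big),$$
where $\pi$ is the projection onto $[-1,1]$. Here $\Psi=0$ and $F-I$ is bounded, so (H1) holds.

The set $S(q)=F^{-1}(-q)$ is a singleton when $q_1\ne0$, and $S(\mp\varepsilon,0)=\{(\pm(1+\varepsilon),1)\}$ for $\varepsilon>0$. Thus $(\pm1,1)\in S_{D_0}(0)$, whereas $(0,1)\notin S(0)$. Theorem 3.9 gives data with no weak solution. For larger $m$ and $n$, extend $a,b,G$ by zeros and put $F_j(u)=u_j$ for $j>2$. □

## 4 Computational Methods for DIMVI (1.1)

Let $h=T/N$, $t_i=ih$ and $\theta\in[0,1]$. The time-stepping scheme of [11, 18] is
$$\begin{cases}x^{i+1}=x^i+h\big[a(t_{i+1},\theta x^i+(1-\theta)x^{i+1})+b(t_i,x^i)u^{i+1}\big],\\ u^{i+1}\in S(G(t_{i+1},x^{i+1})).\end{cases} \tag{4.1}$$
Let $\hat x^h$ be the piecewise linear interpolant of the states, and let $\hat u^h=u^{i+1}$ on $(t_i,t_{i+1}]$.

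Assume $h\le1/(4c)$. By (2.3),
$$\|x^{i+1}-x^i\|\le2ch\big(1+\max\{\|x^i\|,\|x^{i+1}\|\}\big),$$
so $1+\|x^{i+1}\|\le e^{4ch}(1+\|x^i\|)$. Hence $\|x^i\|\le L-1$, and the reduction to bounded data does not change the iterates.

Without monotonicity, the iterates cannot be chosen arbitrarily. Take $m=n=1$, $K=\{0\}$, $\varphi=0$, $F(u)=u^3-u$, $G=a=0$ and $b=1$. Controls alternating between $0$ and $1$ satisfy (4.1), but their weak limit $1/2$ is not in $S(0)$. We therefore put
$$\Gamma_i=\{(t_i+\tau,x^i+\tau v):0\le\tau\le h,\ \|v\|\le\Lambda\},$$
and call the iterates *admissible* if $u^{i+1}\in O_Q$ for every $i$ and every cell $Q$ of Lemma 3.1 that contains $\Gamma_i$.

**Theorem 4.1.** *Let $F$ be continuous, and let (A) and (B) hold.*

(i) *Admissible iterates exist for every $h=T/N\le1/(4c)$.*

(ii) *Every sequence of iterates with $h\to0$ has a subsequence along which $\hat x^h\to x$ uniformly and $\hat u^h\to u$ weakly in $L^2$.*

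(iii) *If the iterates are admissible, or if $S(q)$ is connected for all $q\in G(\Omega)$, then every such limit satisfies (3.1) with $D=\mathbb R^n$. If moreover the components of these sets $S(q)$ are convex, then $(x,u)$ is a weak solution of DIMVI (1.1).*

*Proof.* (i) Let $x^i$ be given. Since $\Gamma_i$ has nonempty interior, the cells of Lemma 3.1 containing it form a finite chain. Let $O=O_Q$ for the smallest of them, or $O=B_r$ if there is none. For $\lambda\in[0,1]$, consider on $\overline B_\Lambda\times\overline O$ the map
$$(v,u)\mapsto\Big(v-\lambda\big[a(t_{i+1},x^i+(1-\theta)hv)+b(t_i,x^i)u\big],\ \ \mathcal R\big(G(t_i+\lambda h,x^i+\lambda hv),u\big)\Big).$$
Its first entry is nonzero when $\|v\|=\Lambda$, by (2.4). Its second entry is nonzero when $u\in\partial O$, because the argument of $G$ lies in $\Gamma_i$.

At $\lambda=0$, the degree equals $\deg(\mathcal R(G(t_i,x^i),\cdot),O,0)\ne0$. So there is a zero $(v,u)$ at $\lambda=1$. Take $x^{i+1}=x^i+hv$ and $u^{i+1}=u$. This step is admissible by Lemma 3.1(ii).

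(ii) The states are $\Lambda$-Lipschitz and the controls lie in $B_r$. The claim follows from the Arzelà–Ascoli theorem and weak compactness.

(iii) The coefficients in (4.1) converge uniformly to $a(t,x(t))$ and $b(t,x(t))$. Passing to the limit in the integrated equation gives $x(0)=x^0$ and $\dot x=a+bu$.

Suppose that the iterates are admissible. Let $Q\in\mathcal Q_k$, and let $I$ be a compact interval on which $(t,x(t))\in\operatorname{int}Q$. For small $h$, we have $\Gamma_i\subset Q$ for all steps meeting $I$. Hence $\hat u^h\in O_Q$ a.e. on $I$, and weak convergence gives $u\in\operatorname{co}\overline{O_Q}$ a.e. on $I$. Using countably many such intervals and (2.5), we obtain
$$u(t)\in\bigcap_k\operatorname{co}Y_k(t,x(t))=\operatorname{co}Y(t,x(t))\subset\widehat S(G(t,x(t)))\quad\text{a.e.}$$
The equality holds because decreasing nonempty compact sets converge to their intersection in the Hausdorff metric. The inclusion follows from Lemma 3.2(ii).

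For arbitrary iterates, all cluster points of $\hat u^h(t)$ lie in $S(G(t,x(t)))$, since $S$ has closed graph. Mazur's lemma gives $u(t)\in\operatorname{co}S(G(t,x(t)))$ a.e. When the solution sets are connected, this set is $\widehat S(G(t,x(t)))$. Finally, $\widehat S=S$ when the components are convex. □

**Remark 4.2.** Under (H3), the sets $S(q)$ are convex, so Theorem 4.1 applies to all iterates. It gives the conclusion of [11, Theorem 4.4] without the plus property, the upper bound on $\varphi$, the factorization of $F$, or hypothesis (4.9) of [11] on the increments of the controls.

Admissibility depends on the cells of Lemma 3.1, so it is not an explicit algorithm. For scalar controls there is an explicit rule, modeled on the classical jump rule for relaxation oscillations.

Let $n=1$ and let $a$ be Lipschitz in $x$. For small $h$, the first line of (4.1) determines $x^{i+1}=X_i(u^{i+1})$ with $X_i$ continuous. If $h\Lambda\le1$, the reduction to bounded data does not change $X_i$ on $[-r,r]$. Let $d=\pm1$ be the degree in (B), which is constant on $G(\Omega)$ by homotopy invariance. Put
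$$g_i(u)=d\,\mathcal R\big(G(t_{i+1},X_i(u)),u\big).$$
Then $g_i(-r)<0<g_i(r)$. Starting from the control value $0$, define
$$u^{i+1}=\begin{cases}\min\{u\ge u^i:g_i(u)=0\},&g_i(u^i)\le0,\\ \max\{u\le u^i:g_i(u)=0\},&g_i(u^i)>0.\end{cases} \tag{4.2}$$
By the intermediate value theorem, these controls exist and lie in $(-r,r)$.

**Theorem 4.3.** *Let $n=1$, let $F$ be continuous, let (A) and (B) hold, and let $a$ be Lipschitz in $x$. Then every limit $(x,u)$, in the sense of Theorem 4.1(ii), of iterates chosen by (4.2) is a weak solution of DIMVI (1.1).*

*Proof.* The differential equation follows as before. Put $g(t,s)=d\,\mathcal R(G(t,x(t)),s)$. Consider a rational $s\in(-r,r)$ and a compact interval $I\subset(0,T)$ with rational endpoints on which $g(\cdot,s)$ has no zero.

If $g(\cdot,s)>0$ on $I$, then for small $h$ we have $g_i(s)>0$ at all steps meeting $I$. At these steps $u^{i+1}\neq s$, and by (4.2), $u^i<s$ implies $u^{i+1}<s$. So there is $\tau_h\in I$ such that, within $I$, $\hat u^h>s$ before $\tau_h$ and $\hat u^h<s$ after it. If $g(\cdot,s)<0$ on $I$, the same holds with the inequalities reversed.

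Pass to a diagonal subsequence along which $\tau_h$ converges for each of the countably many pairs $(s,I)$. Let $t\in(0,T)$ differ from all these limits, and put
$$\alpha(t)=\liminf\hat u^h(t),\qquad\beta(t)=\limsup\hat u^h(t).$$
For each rational $s\in(-r,r)$ with $g(t,s)\ne0$, the sign of $\hat u^h(t)-s$ is eventually constant. Hence no such $s$ lies strictly between $\alpha(t)$ and $\beta(t)$. Both endpoints are zeros of $g(t,\cdot)$, since $S$ has closed graph. By continuity,
$$[\alpha(t),\beta(t)]\subset S(G(t,x(t))).$$
Weak convergence and Fatou's lemma give $\alpha\le u\le\beta$ a.e. Therefore $u(t)\in S(G(t,x(t)))$ a.e. □
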